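# Stationarity without Separability for Hybrid Random/Greedy Parallel Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel block methods for minimizing a smooth nonconvex function plus a nonsmooth, nonseparable convex one. For the hybrid random/greedy scheme HyFLEXA, Daneshmand, Facchinei, Kungurtsev and Scutari proved that almost surely *some* limit point is *coordinate-wise* stationary. We show that, once a small block subgradient correction is added, *every* limit point is *stationary*. No separability or regularity is required, and the greedy rule and the convex approximations remain arbitrary. On unconstrained problems the correction can be absorbed into the subproblem errors. This gives an exact threshold: HyFLEXA with vanishing step-sizes $\gamma_k$ and nonincreasing tolerances $\varepsilon_k$ can be made to find stationary points of all such problems if and only if $\sum_k\gamma_k\varepsilon_k=\infty$. We also prove a complexity bound whose nonsmooth term depends only on the nonseparable part of the objective, and a matching lower bound for zero-respecting methods with exact block solves.

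## I. Introduction

This paper is about the problem
$$\min_{x\in X}\ V(x)\triangleq F(x)+G(x),\qquad X=X_1\times\cdots\times X_N\subseteq\mathbb R^n,\tag{1}$$
where $F$ is smooth and $G$ is convex. We assume neither that $F$ is convex nor that either function is separable over the blocks. Total variation and overlapping group penalties are typical choices of $G$.

The algorithm HyFLEXA [1], which builds on [2], draws a random pool of blocks, keeps the promising ones, and updates them in parallel by solving convex subproblems. Its main theorem [1, Thm. 2] provides one coordinate-wise stationary limit point with probability one (w.p.1). Stationarity of all limit points is obtained only for separable $G$ [1, Thm. 3]. The distinction matters: a coordinate-wise stationary point can be far from the solution even if $V$ is strongly convex. The literature deals with this obstacle in three ways.

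`Point (a): restricting the problem.` The classical sequential analyses assume *regularity*, meaning that coordinate-wise stationary points are stationary [3], [4]. The complexity results for parallel successive convex approximation in [5], and the recent whole-sequence results in [6], take the nonsmooth term separable. In [7] the second term is nonseparable but twice differentiable.

`Point (b): using more of G.` The method of [8] uses the proximal map of the whole of $G$ and needs $F$ separable. The smoothing methods of [9] are for convex problems.

`Point (c): giving up the subproblems.` Random block subgradient methods [10], [11] do not stall at coordinate-wise stationary points. The closest result to ours is that of Zhao, Chen, Zhu and Li [11], for unconstrained weakly convex composite functions. They prove almost sure stationarity and, under global metric subregularity, an $O(\eta^{-4})$ bound for accuracy $\eta$. Their method takes a subgradient step in one uniformly drawn block, and the analysis relies on this step being unbiased. Greedy best-response steps are biased, and they can be much longer than subgradient steps.

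We keep the subproblems and the greedy rule of [1], and prove the following.

1. For HyFLEXA itself, every limit point is coordinate-wise stationary, without square-summable step-sizes (Theorem 1).
2. With a small correction, every limit point is stationary, under the assumptions on the problem that [1] makes for inexact updates (Theorem 2). This is the main result.
3. Stationarity can be guaranteed through inexact solves exactly when $\sum_k\gamma_k\varepsilon_k=\infty$ (Theorem 3). The conditions of [1] force this sum to be finite, so some change to that scheme is unavoidable.
4. The corrected scheme has an explicit complexity bound that needs no error bound or bounded gradient assumption, and the bound is tight (Theorems 4 and 5).

To our knowledge, no earlier greedy or parallel best-response method is guaranteed to find stationary points of (1) for a general Lipschitz convex $G$.

Two ideas are borrowed. Inserting safe steps into a descent method is the classical spacer-step principle of smooth optimization [12]. Using the Moreau envelope as a potential for subgradient steps is due to Davis and Drusvyatskiy [13]. The difficulty here is that the two kinds of step have different potentials: subgradient steps may increase $V$, and best-response steps may increase its envelope. We show that the second increase is at most proportional to the gap between $V$ and its envelope, and that the correction gains a multiple of this same gap.

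Section II states the assumptions. Section III presents the algorithm and its convergence, Section IV its complexity, and Section V concludes. The proofs are in the Appendix.

## II. Problem Definition and Preliminaries

We write $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{n_i}$. The vector $(u,x_{-i})$ is $x$ with block $i$ replaced by $u$. Norms are Euclidean, and $V^*\triangleq\min_XV$.

**Assumptions.** As in [1], we assume throughout:

- (A1) each $X_i$ is a nonempty closed convex set;
- (A2) $F$ is continuously differentiable in a neighborhood of $X$;
- (A3) $\nabla F$ is $L$-Lipschitz on $X$, with $L>0$;
- (A4) $G$ is convex and continuous on $X$;
- (A5) $V$ is coercive on $X$.

For inexact updates, [1] also requires $G$ to be Lipschitz on $X$. We use this in the following form.

- (A4′) $G=R+H$ on $X$, where $R(x)=\sum_iR_i(x_i)$ and $H$ are convex and Lipschitz on $\mathbb R^n$, with constants $L_R$ and $L_H$. We set $L_G\triangleq L_R+L_H$.

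Any convex $G$ that is $L_G$-Lipschitz on $X$ satisfies A4′, with $R=0$ and $H(x)=\inf_{u\in X}\{G(u)+L_G\|u-x\|\}$.

**Best-response map.** The approximations $\widetilde F_i:X_i\times X\to\mathbb R$ are differentiable in the first argument and satisfy:

- (F1) $\widetilde F_i(\cdot\,;x)$ is $q$-strongly convex on $X_i$, with $q>0$ independent of $x$;
- (F2) $\nabla\widetilde F_i(x_i;x)=\nabla_iF(x)$;
- (F3) $\nabla\widetilde F_i(u;\cdot)$ is continuous on $X$ for each $u\in X_i$.

The best response and its residual are
$$\hat x_i(x)\triangleq\operatorname*{argmin}_{u\in X_i}\{\widetilde F_i(u;x)+G(u,x_{-i})\},\qquad r_i(x)\triangleq\hat x_i(x)-x_i .$$

**Stationarity.** A point $x\in X$ is *stationary* if
$$\nabla F(x)^T(u-x)+G(u)-G(x)\ge0\qquad\text{for all }u\in X.$$
It is *coordinate-wise stationary* if this holds for those $u$ that differ from $x$ in one block, which by F1–F2 means $r(x)=0$. When $G$ is convex on a neighborhood of $X$, these are equivalent to the subgradient definitions in [1].

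**Moreau envelope.** For $0<\lambda\le1/(2L)$, let
$$V_\lambda(x)\triangleq\min_{u\in X}\Big\{V(u)+\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad D_\lambda\triangleq V-V_\lambda ,$$
and let $y_\lambda(x)$ be the unique minimizer. Following [13], we measure stationarity by the norm of
$$g(x)\triangleq\nabla V_{1/(2L)}(x)=2L\big(x-y_{1/(2L)}(x)\big).$$

## III. Algorithmic Framework

The scheme below is HyFLEXA with one additional step, S.4. That step uses only $x^k$ and past information, so it can run in parallel with S.2 and S.3.

---

**Algorithm 1: Corrected HyFLEXA**

**Data:** $x^0\in X$, $\sigma\in(0,1]$, tolerances $\varepsilon_i^k\ge0$, gains $t_k\ge0$, and step-sizes $\gamma_k\in(0,1]$, with $\gamma_k\le1/2$ whenever $t_k>0$. For $k=0,1,\dots$:

**(S.1)** Draw random sets of blocks $\mathcal S^k$ and $\mathcal J^k$.

**(S.2)** Choose $\hat{\mathcal S}^k\subseteq\mathcal S^k$. If $\mathcal S^k\neq\emptyset$, it must contain an index $i$ with $\|r_i(x^k)\|\ge\sigma\max_{j\in\mathcal S^k}\|r_j(x^k)\|$.

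**(S.3)** For $i\in\hat{\mathcal S}^k$, find $z_i^k\in X_i$ with $\|z_i^k-\hat x_i(x^k)\|\le\varepsilon_i^k$, and set $h_i^k=z_i^k-x_i^k$. For all other $i$, set $h_i^k=0$.

**(S.4)** If $t_k=0$, set $c^k=0$. Otherwise let $v^k=\nabla F(x^k)+\xi^k$ with $\xi^k\in\partial H(x^k)$, and define
$$w_i^k\triangleq\operatorname*{argmin}_{u\in X_i}\Big\{(v_i^k)^Tu+R_i(u)+\frac{\|u-x_i^k\|^2}{2t_k}\Big\}.$$
Set $c_i^k=w_i^k-x_i^k$ for $i\in\mathcal J^k$, and $c_i^k=0$ otherwise.

**(S.5)** Set $x^{k+1}=x^k+\gamma_kh^k+\tfrac12c^k$.

---

The iterates stay in $X$ by convexity. The choice $t_k\equiv0$ gives HyFLEXA, whose error-bound selection rule implies S.2 for a suitable $\sigma$.

Only the blocks $i\in\mathcal J^k$ of $v^k$ and $w^k$ are computed. The blocks $\xi_i^k$ must come from one subgradient that does not depend on the draw. For $H(x)=\|Ax\|_1$, for instance, one takes $\xi^k_i=A_i^T\operatorname{sign}(Ax^k)$.

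The step-sizes are deterministic. Let $\mathcal F_k$ be the history before the $k$-th draw, which includes $x^k,\xi^k,t_k$ and $\varepsilon_i^k$. We write $\mathbb E_k$ for expectation given $\mathcal F_k$, and assume:

- (A6) there are $p,\pi>0$ such that $\mathbb P(i\in\mathcal S^k\mid\mathcal F_k)\ge p$ and $\mathbb P(i\in\mathcal J^k\mid\mathcal F_k)=\pi$ for all $i$ and $k$.

The two sets may depend on each other and on the past. Inexactness is measured by
$$\delta_k\triangleq\sum_{i=1}^N\varepsilon_i^k\big(\|\nabla_iF(x^k)\|+L_G+q\varepsilon_i^k\big),$$
with $\delta_k=0$ for exact solves. Our basic condition is that, for some constant $\bar\delta$ and w.p.1,
$$\gamma_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\delta_k\le\bar\delta,\qquad\sum_k\gamma_k\delta_k<\infty.\tag{2}$$
Conditions i)–v) of [1, Thm. 2] give $\delta_k=O(\gamma_k)$ and $\sum_k\gamma_k^2<\infty$, so they imply (2).

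**Theorem 1.** *Assume A1–A6, F1–F3 and (2), and also A4′ if the solves are inexact. Let $t_k\equiv0$. Then, w.p.1, $\{x^k\}$ is bounded, $\{V(x^k)\}$ converges, $\sum_k\gamma_k\|r(x^k)\|^2<\infty$, and every limit point is coordinate-wise stationary.*

*Proof.* See Appendix D. ∎

We now switch the correction on. Fix $\beta\ge0$, $\rho>0$, and a deterministic positive nonincreasing sequence $\{\alpha_k\}$. With $\gamma_{-1}=0$ and $h^{-1}=0$, set
$$t_k=\frac{\alpha_k\gamma_k+\beta\gamma_{k-1}\|h^{k-1}\|}{\omega_k^3},\qquad\omega_k\triangleq\max\Big\{1,\ \max_{j\le k}\frac{\|x^j-x^0\|}{\rho}\Big\}.\tag{3}$$
The factor $\omega_k$ guards against unbounded gradients. It equals one while the iterates remain within distance $\rho$ of $x^0$.

**Theorem 2.** *Assume A1–A6, A4′, F1–F3 and (2). Let $t_k$ be given by (3), with*
$$\sum_k\alpha_k\gamma_k=\infty,\qquad\sum_k\alpha_k\gamma_k^2<\infty.\tag{4}$$
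*If $\beta>0$, assume also that $\gamma_{k-1}/\alpha_k\to0$. Then, w.p.1:*

*(a) all conclusions of Theorem 1 hold, and at least one limit point is stationary;*

*(b) if $\beta>0$ or $\inf_k\alpha_k>0$, every limit point is a stationary point of (1).*

*Proof.* See Appendix D. ∎

For convex $F$, part (a) already gives $V(x^k)\to V^*$. The next result shows that the first condition in (4) is the true dividing line.

**Theorem 3.** *Let $\gamma_k\in(0,1/2]$ tend to zero, and let $\varepsilon_k>0$ be deterministic and nonincreasing. Consider HyFLEXA itself ($t_k\equiv0$) with $\varepsilon_i^k=\varepsilon_k$, on problems with $X=\mathbb R^n$ that satisfy A1–A5, A4′ and F1–F3.*

*(a) Suppose $\sum_k\gamma_k\varepsilon_k<\infty$. There are a strongly convex problem in two variables and a nonempty open set of starting points such that all iterates stay at distance at least one from the unique stationary point, however $\mathcal S^k$, $\hat{\mathcal S}^k$ and $z^k$ are chosen.*

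*(b) Suppose $\sum_k\gamma_k\varepsilon_k=\infty$. For every problem, every $x^0$ and every sampling $\mathcal S^k$ as in A6, there are explicit admissible choices of $\hat{\mathcal S}^k$ and $z^k$ for which the conclusions of Theorem 2(a) hold. If moreover $\inf_k\varepsilon_k>0$ and $\sum_k\gamma_k^2<\infty$, the choices can be made so that every limit point is stationary w.p.1.*

*Proof.* See Appendix E. ∎

**On the choice of $\mathcal J^k$.** For the uniform samplings used in [1], one can take $\mathcal J^k=\mathcal S^k$. For any sampling, one uniformly drawn block per iteration suffices, with $\pi=1/N$.

**On the choice of the step-sizes.** Theorem 2 requires no knowledge of $L$, $L_G$ or $q$. Three regimes are of interest.

- With the square-summable step-sizes of [1], part (b) holds for $\beta=0$ and any constant $\alpha_k\equiv\alpha>0$, however small.
- With $\gamma_k\asymp k^{-2/5}$, $\alpha_k\asymp k^{-1/3}$, $\beta>0$ and exact solves, part (b) again holds. Here $h^k\to0$, so $\|c^k\|/\gamma_k\to0$ by (3) and (9) below. Thus a vanishing perturbation of the HyFLEXA direction removes all nonstationary limit points.
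- With $\gamma_k\asymp k^{-a}$, $\alpha_k\asymp k^{a-1}$, $\beta=0$ and any $a\in(0,1)$, part (a) gives $\min_{k\le K}\|r(x^k)\|^2=O(K^{a-1})$ w.p.1. A stationary limit point is therefore compatible with a residual rate arbitrarily close to $1/K$.

## IV. Complexity Results

Let $\Delta\ge V(x^0)-V^*$.

**Theorem 4.** *Assume A1–A6, A4′, F1–F3 and $\delta_k\le\bar\delta$. Let $m\ge\max\{1,6L/q\}$ be a constant with $|\hat{\mathcal S}^k|\le m$ for all $k$. For $\theta\in(0,\pi/20]$, take $\gamma_k\equiv\theta/m$ and $t_k\equiv2\theta/(\pi L)$. Then, for $K\ge1/\theta$,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|g(x^k)\|^2\le\frac{12L\Delta}{\theta K}+\frac{288\,\theta L_H^2}{\pi}+\frac{12L\bar\delta}{m}.$$
*In particular, let the solves be exact, let $0<\eta^2\le L\Delta$, and take $\theta=\pi\min\{1/20,\ \eta^2/(576L_H^2)\}$. Then the left side is at most $\eta^2$ for*
$$K=\Big\lceil\frac{24L\Delta}{\theta\eta^2}\Big\rceil=O\!\left(\frac{L\Delta}{\pi}\Big(\frac1{\eta^2}+\frac{L_H^2}{\eta^4}\Big)\right).\tag{5}$$

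*Proof.* See Appendix F. ∎

The bound (5) involves neither $L_R$ nor a bound on $\nabla F$, and it holds for every greedy rule. For separable $G$ we have $L_H=0$, and the usual order $\eta^{-2}$ is recovered.

Li and Pan [14] proved that the order $\eta^{-4}$ is necessary for weakly convex functions under a first-order oracle; see also [15]. This does not settle the question here, because an exact block solve is not a first-order query.

Adapting [16], we call a method *zero-respecting* if it operates as follows.

- It starts at $x^0=0$. At iteration $k$, each block enters a pool with conditional probability at most $\pi$.
- For each block $i$ in the pool it receives $\nabla_iF(x^k)$, $\xi_i^k$, and any exact best responses at $x^k$ based on
$$\nabla_iF(x^k)^T(u-x_i^k)+\tfrac\tau2\|u-x_i^k\|^2\ \ (\tau>0)\quad\text{or}\quad F(u,x_{-i}^k)+\tfrac\tau2\|u-x_i^k\|^2\ \ (\tau>L).\tag{6}$$
- It picks any $x^{k+1}\in X$ that vanishes in the entries where all vectors received so far vanish.

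Algorithm 1 with $R=0$, $\mathcal J^k=\mathcal S^k$ and exact solves based on (6) is such a method, for every tuning.

**Theorem 5.** *Let $N\ge2$, $\eta>0$, $L_H\ge16\eta$ and $L\Delta\ge64\eta^2$. There are a problem satisfying A1–A5 and A4′ with these constants and $R=0$, and a selection of subgradients, with the following property. For every zero-respecting method, with probability at least $1/2$,*
$$\|g(x^k)\|\ge2\eta\qquad\text{for all }k\le2^{-14}\,\frac{L\Delta L_H^2}{\pi\eta^4}.$$

*Proof.* See Appendix G. ∎

In this range and within this class, (5) is therefore tight in all five parameters.

## V. Conclusions

A small block subgradient correction strengthens the guarantee for HyFLEXA from one coordinate-wise stationary limit point to stationarity of all limit points. Errors of the size allowed in [1] cannot achieve this.

The results have some limits. Theorem 2 needs $G$ to be Lipschitz, and it does not assert convergence of the whole sequence. The rate (5) is driven by the corrections: we show that the greedy steps preserve it, not that they improve it. Theorem 5 covers zero-respecting methods only. We have not tested the scheme numerically.

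## Appendix

### A. On the random sampling and its properties

We use the Robbins–Siegmund theorem [17] in the following form. Let $W_k,Y_k,Z_k\ge0$ be $\mathcal F_k$-measurable, with $\mathbb E_kW_{k+1}\le W_k-Y_k+Z_k$ for all $k\ge k_0$ and $\sum_kZ_k<\infty$ w.p.1. Then, w.p.1, $W_k$ has a finite limit and $\sum_kY_k<\infty$.

The first lemma is a conditional version of [1, Lemma 7].

**Lemma 6.** $\ \mathbb E_k\|h^k\|^2\ge\dfrac{p\sigma^2}{2N}\|r(x^k)\|^2-\dfrac{\delta_k}{q}$.

*Proof.* Let $j$ be the first index maximizing $\|r_j(x^k)\|$. It is $\mathcal F_k$-measurable, so $j\in\mathcal S^k$ with conditional probability at least $p$. On that event, some $i\in\hat{\mathcal S}^k$ has $\|r_i\|^2\ge\sigma^2\|r\|^2/N$. For this $i$,
$$\|h^k\|^2+\delta_k/q\ge\|h_i^k\|^2+(\varepsilon_i^k)^2\ge\|r_i\|^2/2.$$
Off the event, the left side is nonnegative. ∎

The second lemma is a variant of a standard crossing argument; compare [11, Lemma 4.1].

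**Lemma 7.** *Let $\phi:X\to[0,\infty)$ be continuous, and let $a_k\ge0$ satisfy $a_k\to0$ and $\sum_ka_k=\infty$. Suppose that $\sum_ka_k\phi(x^k)<\infty$ and $\|x^{k+1}-x^k\|\le C(a_{k-1}+a_k+a_{k+1})$. Then $\phi$ vanishes at every limit point of $\{x^k\}$.*

*Proof.* Suppose $\phi(\bar x)>0$ at a limit point $\bar x$. Let $B_j$ be the ball of radius $js$ about $\bar x$, with $s>0$ so small that $\phi\ge\phi(\bar x)/2$ on $B_3\cap X$. Then $\sum_{k:\,x^k\in B_3}a_k<\infty$. Hence the sequence lies outside $B_3$ infinitely often, and it also lies in $B_1$ infinitely often.

The steps tend to zero, so for large $k$, $x^k\in B_2$ implies $x^{k\pm1}\in B_3$. The steps that start in $B_2$ therefore have finite total length. But each of the infinitely many passages from $B_1$ to the complement of $B_2$ contributes at least $s$ to that length, a contradiction. ∎

### B. On the best-response map and its properties

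**Lemma 8.** *The map $r$ is continuous on $X$, and*
$$\nabla_iF(x)^Tr_i(x)+G(\hat x_i(x),x_{-i})-G(x)\le-q\|r_i(x)\|^2.\tag{7}$$

*Proof.* The point $u=\hat x_i(x)$ satisfies
$$\nabla\widetilde F_i(u;x)^T(u'-u)+G(u',x_{-i})-G(u,x_{-i})\ge0\qquad\text{for all }u'\in X_i.$$
Taking $u'=x_i$ and using F1–F2 gives (7), as in [1, Lemma 8]. Since $G$ has an affine minorant, (7) shows that $r$ is bounded on bounded subsets of $X$.

Now let $u'=\hat x_i(x')$. Adding the optimality conditions at $x$ and $x'$ and using F1, we get
$$\begin{aligned}q\|u'-u\|^2\le{}&\|\nabla\widetilde F_i(u;x')-\nabla\widetilde F_i(u;x)\|\,\|u'-u\|\\&+|G(u',x_{-i})-G(u',x'_{-i})|+|G(u,x'_{-i})-G(u,x_{-i})|.\end{aligned}$$
As $x'\to x$, the point $u'$ stays bounded. The right side then tends to zero, by F3 and the uniform continuity of $G$ on compact subsets of $X$. ∎

The next lemma controls one iteration for *any* weakly convex minorant of $V$. The averaging over single-block moves follows [1, Lemma 9]. In Lemmas 9 and 11 we drop the index $k$ and write $x^+=x^{k+1}$.

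**Lemma 9.** *Let $m\ge\max\{|\hat{\mathcal S}|,6L/q\}$ and $m\gamma\le1/2$. Let $\Phi\le V$ be such that $\Phi+L\|\cdot\|^2$ is convex on $X$. Then*
$$\Phi(x^+)-\Phi(x)\le\tfrac12\big[\Phi(x+c)-\Phi(x)+L\|c\|^2\big]+m\gamma\,[V(x)-\Phi(x)]-\tfrac{q\gamma}4\|h\|^2+\gamma\delta.\tag{8}$$

*Proof.* For $i\in\hat{\mathcal S}$ we have $\|r_i\|^2\ge\frac12\|h_i\|^2-\varepsilon_i^2$. Together with (7) and the definition of $\delta$, this gives
$$\sum_{i\in\hat{\mathcal S}}\big[\nabla_iF(x)^Th_i+G(z_i,x_{-i})-G(x)\big]\le\delta-\tfrac q2\|h\|^2.$$
The point $\bar z=x+h/m$ is a convex combination of $x$ and the points $(z_i,x_{-i})$, each of the latter with weight $1/m$. By convexity of $G$ and A3,
$$V(\bar z)+\frac{L\|h\|^2}{m^2}\le V(x)+\frac{\delta-\frac q2\|h\|^2}{m}+\frac{3L\|h\|^2}{2m^2}\le V(x)+\frac{\delta-\frac q4\|h\|^2}{m}.$$
Finally,
$$x^+=\tfrac12(x+c)+m\gamma\,\bar z+(\tfrac12-m\gamma)\,x.$$
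Apply Jensen's inequality to the convex function $\Phi+L\|\cdot-x\|^2$, discard $L\|x^+-x\|^2$ on the left, and use $\Phi(\bar z)\le V(\bar z)$. ∎

### C. On the Moreau envelope and the correction

In this subsection A4′ holds, and $\Lambda(x)\triangleq\|\nabla F(x)\|+L_G$.

**Lemma 10.** *Let $0<\lambda\le1/(2L)$, $x\in X$ and $d=x-y_\lambda(x)$.*

*(i) The function $V_\lambda+L\|\cdot\|^2$ is convex on $\mathbb R^n$, and $V^*\le V_\lambda\le V$ on $X$. The gap $D_\lambda$ is continuous on $X$ and nondecreasing in $\lambda$.*

*(ii) We have $\frac12(\lambda^{-1}-L)\|d\|^2\le D_\lambda(x)\le\lambda\Lambda(x)^2$. Moreover, $D_\lambda(x)=0$ if and only if $x$ is stationary.*

*(iii) If $0<\lambda'\le\lambda\le1/(4L)$, then*
$$\frac{D_{\lambda'}(x)}{\lambda'}\ge\frac23\,\frac{D_\lambda(x)}{\lambda},\qquad V_{\lambda'}(x)\le V_\lambda(x)+2(\lambda-\lambda')\Lambda(x)^2.$$

*Proof.* (i) The function $V+\frac L2\|\cdot\|^2$ is convex on $X$. The quadratic form
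$$-\tfrac L2\|u\|^2+\tfrac1{2\lambda}\|u-x\|^2+L\|x\|^2$$
is nonnegative, hence convex in $(u,x)$. Thus $V_\lambda+L\|\cdot\|^2$ is a partial minimum of a jointly convex function. It is convex and finite on $\mathbb R^n$, hence continuous. The other claims follow from the definition.

(ii) The lower bound follows from the $(\lambda^{-1}-L)$-strong convexity of the problem defining $V_\lambda(x)$. It shows that $D_\lambda(x)=0$ exactly when $x$ solves that problem, and the optimality condition for this is stationarity. For the upper bound,
$$D_\lambda(x)\le\Lambda\|d\|+\tfrac L2\|d\|^2-\tfrac1{2\lambda}\|d\|^2\le\Lambda\|d\|-\tfrac1{4\lambda}\|d\|^2\le\lambda\Lambda^2.$$

(iii) Put $a=\lambda'/\lambda$ and test the definition of $V_{\lambda'}(x)$ at $u=x-ad$. By convexity of $V+\frac L2\|\cdot\|^2$,
$$V_{\lambda'}(x)\le(1-a)V(x)+aV_\lambda(x)+a(1-a)\tfrac L2\|d\|^2.$$
By (ii), $\frac L2\|d\|^2\le D_\lambda(x)/3$. Hence $D_{\lambda'}\ge\frac23aD_\lambda$ and $V_{\lambda'}-V_\lambda\le\frac43(1-a)D_\lambda$ at $x$. Now use $D_\lambda\le\lambda\Lambda^2$. ∎

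For $t>0$, define the model decrease of the correction by
$$Q\triangleq v^T(x-w)+R(x)-R(w)-\frac{\|w-x\|^2}{2t}.$$
Here $w$ includes all $N$ blocks, so $Q$ is $\mathcal F_k$-measurable.

**Lemma 11.** *We have*
$$\frac{\|w-x\|^2}{2t}\le Q\le\frac{t\Lambda(x)^2}{2},\qquad\text{and hence}\qquad\|c\|\le t\Lambda(x).\tag{9}$$
*Let $m$ be a constant as in Lemma 9. Let $\lambda\in(0,1/(2L)]$ be $\mathcal F_k$-measurable, and suppose that $\chi\triangleq\pi t/\lambda\ge4m\gamma$. Then*
$$\mathbb E_kV_\lambda(x^+)\le V_\lambda(x)-\frac\chi4D_\lambda(x)+\chi Q-\frac{q\gamma}4\mathbb E_k\|h\|^2+\gamma\delta.\tag{10}$$

*Proof.* By strong convexity of the problems in S.4, for all $u\in X$,
$$v^T(u-x)+R(u)-R(x)+\frac{\|u-x\|^2}{2t}\ge-Q+\frac{\|u-w\|^2}{2t}.\tag{11}$$
Taking $u=x$ gives the lower bound in (9). The upper bound follows from $Q\le\Lambda\|w-x\|-\|w-x\|^2/(2t)$.

Let $y=y_\lambda(x)$. By A3 and the subgradient inequality for $H$,
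$$v^T(y-x)+R(y)-R(x)\le V(y)-V(x)+\tfrac L2\|y-x\|^2\le-D_\lambda(x).$$
So (11) with $u=y$ gives
$$\|w-y\|^2-\|x-y\|^2\le2t\,(Q-D_\lambda(x)).$$
Testing the definition of $V_\lambda(x+c)$ at $y$ gives
$$V_\lambda(x+c)-V_\lambda(x)\le\frac1{2\lambda}\sum_{i\in\mathcal J}\big(\|w_i-y_i\|^2-\|x_i-y_i\|^2\big).$$
By A6, the conditional mean of the right side is at most $\chi(Q-D_\lambda(x))$. Also,
$$L\,\mathbb E_k\|c\|^2=L\pi\|w-x\|^2\le2L\pi tQ\le\chi Q.$$
Insert these two bounds in (8) with $\Phi=V_\lambda$. The coefficient of $D_\lambda(x)$ is $m\gamma-\chi/2\le-\chi/4$. ∎

Since (8) holds for every realization, this argument needs no independence between the greedy set and $\mathcal J^k$.

### D. Proof of Theorems 1 and 2

*Theorem 1.* Take $m=\max\{N,6L/q\}$. For all large $k$, inequality (8) with $\Phi=V$ and $c=0$, combined with Lemma 6, gives
$$\mathbb E_kV(x^{k+1})\le V(x^k)-\frac{qp\sigma^2}{8N}\gamma_k\|r(x^k)\|^2+\tfrac54\gamma_k\delta_k.$$
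By Robbins–Siegmund, w.p.1, $V(x^k)$ converges and $\sum_k\gamma_k\|r(x^k)\|^2<\infty$. By A5 the iterates are bounded. Lemma 8 and $q(\varepsilon_i^k)^2\le\bar\delta$ then show that $\{h^k\}$ is bounded. Lemma 7 with $a_k=\gamma_k$ and $\phi=\|r\|^2$ completes the proof. ∎

*Theorem 2.* Below, $C$ denotes deterministic constants independent of $k$. Put
$$B\triangleq\|\nabla F(x^0)\|+L\rho+L_G,$$
so that $\Lambda(x^k)\le B\omega_k$.

*Step 1: growth.* By (7), $\|r_i(x)\|\le\Lambda(x)/q$. The tolerances are bounded, so $\|h^k\|\le C\omega_k$. Then (3) gives $t_k\le C(\gamma_{k-1}+\gamma_k)/\omega_k^2$, and (9) gives
$$\|x^{k+1}-x^k\|\le\gamma_k\|h^k\|+t_kB\omega_k\le C(\gamma_{k-1}+\gamma_k)\,\omega_k.\tag{12}$$
In particular, $\omega_{k+1}\le C\omega_k$.

*Step 2: a moving envelope.* Set
$$m=\max\{N,\ 6L/q,\ \pi L\alpha_0\},\qquad\bar\lambda=\frac1{4L},\qquad\lambda_k=\frac{\pi\alpha_k}{4m\,\omega_k^3}.$$
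The sequence $\lambda_k$ is adapted and nonincreasing, and $\lambda_k\omega_k^3\le\bar\lambda$. By (3), $\chi_k\triangleq\pi t_k/\lambda_k\ge4m\gamma_k$. So (10) applies with $\lambda=\lambda_k$ as soon as $m\gamma_k\le1/2$.

By Lemma 10(iii),
$$V_{\lambda_{k+1}}(x^{k+1})\le V_{\lambda_k}(x^{k+1})+e_k,\qquad e_k\triangleq2(\lambda_k-\lambda_{k+1})B^2\omega_{k+1}^2.$$
Step 1 gives $\omega_{k+1}^2\le C\omega_k^2\le C\lambda_k^{-2/3}$. Therefore
$$\sum_ke_k\le C\int_0^{\bar\lambda}s^{-2/3}\,ds\triangleq E<\infty,$$
where $E$ is deterministic.

*Step 3: the cost of the corrections.* By (9) and (3),
$$\chi_kQ_k\le\frac{2mB^2\omega_k^5t_k^2}{\alpha_k}\le4mB^2\Big(\alpha_k\gamma_k^2+\frac{\beta^2\gamma_{k-1}}{\alpha_k}\,\gamma_{k-1}\|h^{k-1}\|^2\Big).$$
Since $\beta^2\gamma_{k-1}/\alpha_k\to0$, from some deterministic index on we have
$$\chi_kQ_k\le4mB^2\alpha_k\gamma_k^2+\tfrac q8\gamma_{k-1}\|h^{k-1}\|^2.$$

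*Step 4: summability and boundedness.* Define the adapted sequence
$$W_k\triangleq V_{\lambda_k}(x^k)-V^*+\tfrac q8\gamma_{k-1}\|h^{k-1}\|^2+E-\sum_{j<k}e_j\ \ge0.$$
By (10) and Steps 2–3, for all large $k$,
$$\mathbb E_kW_{k+1}\le W_k-\frac{\chi_k}4D_{\lambda_k}(x^k)-\frac{q\gamma_k}8\mathbb E_k\|h^k\|^2+\gamma_k\delta_k+4mB^2\alpha_k\gamma_k^2.$$
The last two terms are summable by (2) and (4). So, w.p.1, $W_k$ converges and the two subtracted terms are summable. By Lemma 6 and Lemma 10(iii), this yields
$$\sum_k\gamma_k\|r(x^k)\|^2<\infty,\qquad\sum_kt_kD_{\bar\lambda}(x^k)<\infty.\tag{13}$$
Fix such a realization. By Lemma 10(ii),
$$V(x^k)\le V_{\lambda_k}(x^k)+\lambda_kB^2\omega_k^2\le V^*+W_k+\bar\lambda B^2.$$
By A5 the iterates are bounded, so $\omega_k\uparrow\omega_\infty<\infty$. It follows that $\{h^k\}$ is bounded, $t_k\to0$, and $\sum_kt_k=\infty$.

*Step 5: limit points.* By (12), (13) and Lemma 7 with $a_k=\gamma_k$, every limit point is coordinate-wise stationary. The second sum in (13) gives $\liminf_kD_{\bar\lambda}(x^k)=0$. By Lemma 10(i)–(ii), some limit point is stationary.

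For (b), note that
$$\gamma_k\|h^k\|\le\frac{\omega_\infty^3t_{k+1}}\beta\ \ \text{ if }\beta>0,\qquad\gamma_k\le\frac{\omega_\infty^3t_k}{\inf_j\alpha_j}\ \ \text{ if }\inf_j\alpha_j>0.$$
In both cases, the first inequality in (12) gives $\|x^{k+1}-x^k\|=O(t_k+t_{k+1})$. Lemma 7 with $a_k=t_k$ and $\phi=D_{\bar\lambda}$ shows that every limit point is stationary.

It remains to show that $V(x^k)$ converges. Since $W_k$ converges, so does $V_{\lambda_k}(x^k)$. Moreover,
$$0\le D_{\lambda_k}(x^k)\le\min\{\lambda_kB^2\omega_\infty^2,\ D_{\bar\lambda}(x^k)\}.$$
If $\alpha_k\to0$, the first term in the minimum tends to zero. Otherwise the second does, by (b). ∎

### E. Proof of Theorem 3

(a) We use the familiar fused-lasso obstruction to coordinate descent [18]. Let $M=1+\sum_k\gamma_k\varepsilon_k$. On $\mathbb R^2$, with scalar blocks, take
$$F(x)=\tfrac12\|x\|^2,\qquad G(x)=M|x_1-x_2|,\qquad\widetilde F_i(\cdot\,;x)=F(\cdot,x_{-i}).$$
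The unique stationary point is $0$. The best response of each coordinate is the projection of the other coordinate onto $[-M,M]$.

Put $\ell(x)=\min\{x_1,x_2,M\}$. Then $x_i\ge\ell(x)$ and $\hat x_i(x)\ge\ell(x)$, so
$$\ell(x^{k+1})\ge\ell(x^k)-\gamma_k\varepsilon_k.$$
If $x^0\in(M,\infty)^2$, it follows that $\ell(x^k)\ge1$ for all $k$.

(b) Take $R=0$, absorbing it into $H$, and let $B$ be as in Appendix D. Choose $0=k_0<k_1<\cdots$ so that $\gamma_k\le2^{-j}$ for all $k\ge k_j$, and so that the sums
$$A_j=\sum_{k_j\le k<k_{j+1}}\gamma_k\varepsilon_k$$
satisfy $1\le A_0\le A_1\le\cdots$. For $k_j\le k<k_{j+1}$, set $\alpha_k=\varepsilon_k/(BA_j)$. This sequence is nonincreasing. The $j$-th range contributes $1/B$ to $\sum_k\alpha_k\gamma_k$ and at most $2^{-j}/B$ to $\sum_k\alpha_k\gamma_k^2$. So (4) holds, and $\sum_k\gamma_k=\infty$.

Form $\mathcal J^k$ by retaining each $i\in\mathcal S^k$ with probability $p/\mathbb P(i\in\mathcal S^k\mid\mathcal F_k)$. Then A6 holds with $\pi=p$. Let $\hat{\mathcal S}^k$ be the union of $\mathcal J^k$ and any set allowed by S.2, and put
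$$z_i^k=\begin{cases}\hat x_i(x^k)-\dfrac{\alpha_k}{2\omega_k^3}\,v_i^k,&i\in\mathcal J^k,\\[1ex]\hat x_i(x^k),&i\in\hat{\mathcal S}^k\setminus\mathcal J^k.\end{cases}$$
These points are admissible, because $\|z_i^k-\hat x_i(x^k)\|\le\alpha_kB/2\le\varepsilon_k$. Since $X=\mathbb R^n$ and $R=0$, the resulting iterates coincide with those of Algorithm 1 with exact solves and gains (3) with $\beta=0$. Theorem 2(a) therefore applies.

For the last claim, take instead $\alpha_k\equiv\inf_j\varepsilon_j/B$ and apply Theorem 2(b). ∎

### F. Proof of Theorem 4

Let $\lambda=1/(2L)$. Then $\chi=4\theta=4m\gamma$ and $t\le1/(10L)$. Bounding $Q$ by (9) would introduce $\nabla F$ and $L_R$, so we cancel $Q$ with a second potential instead.

Let $H_\lambda$ be the Moreau envelope of $H$ on $\mathbb R^n$. We use its standard properties: $H_\lambda$ is convex, $\nabla H_\lambda$ is $\lambda^{-1}$-Lipschitz, $\|\nabla H_\lambda\|\le L_H$, and $0\le H-H_\lambda\le\lambda L_H^2/2$. Thus $U\triangleq F+R+H_\lambda$ is an admissible $\Phi$ in Lemma 9, and $F+H_\lambda$ has a $3L$-Lipschitz gradient on $X$.

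Write $s=\|w-x\|$. By separability of $R$, A6 and the definition of $Q$,
$$\begin{aligned}\mathbb E_k\big[U(x+c)-U(x)+L\|c\|^2\big]&\le\pi\Big[\nabla(F+H_\lambda)(x)^T(w-x)+R(w)-R(x)+\tfrac{5L}2s^2\Big]\\&\le\pi\Big[-Q+2L_Hs-\frac{s^2}{4t}\Big]\\&\le\pi\big(-Q+4tL_H^2\big).\end{aligned}$$
Since $\pi t=4\theta\lambda$, inequality (8) gives
$$\mathbb E_kU(x^+)\le U(x)-\tfrac\pi2Q+\tfrac{17}2\theta\lambda L_H^2+\gamma\bar\delta.\tag{14}$$
Let $\kappa=8\theta/\pi\le2/5$ and $\Psi=V_\lambda+\kappa U$. Adding $\kappa$ times (14) to (10) cancels $Q$:
$$\mathbb E_k\Psi(x^+)\le\Psi(x)-\theta D_\lambda(x)+\frac{68\,\theta^2\lambda L_H^2}{\pi}+\frac{7\theta\bar\delta}{5m}.$$
We also have
$$\Psi(x^0)-\inf_X\Psi\le\tfrac75\Delta+\frac{4\theta\lambda L_H^2}{\pi},$$
and $\|g\|^2\le8LD_\lambda$ by Lemma 10(ii). Taking expectations and summing over $k<K$,
$$\frac1K\sum_{k<K}\mathbb E\|g(x^k)\|^2\le\frac{56L\Delta}{5\theta K}+\frac{16L_H^2}{\pi K}+\frac{272\,\theta L_H^2}{\pi}+\frac{56L\bar\delta}{5m}.$$
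The theorem follows from $1/K\le\theta$. ∎

### G. Proof of Theorem 5

The instance has the architecture of Li and Pan's [14]: max-type terms are activated one after another, aggregated in the Euclidean norm, and offset by a progress term. Our variant splits into a smooth and a convex part, and it also resists exact block solves.

*The instance.* Let $\nu$ be the largest even integer not exceeding $L_H^2/(16\eta^2)$, and put
$$a=\frac{L_H}2,\qquad b=\frac{8a}{L\nu},\qquad T=\Big\lfloor\frac\Delta{ab}\Big\rfloor.$$
The hypotheses give
$$\nu\ge\max\Big\{16,\ \frac{L_H^2}{32\eta^2}\Big\},\qquad T\ge\frac{L\Delta}{128\eta^2},\qquad\frac a{\sqrt\nu}\ge2\eta.\tag{15}$$
The variable is a $T\times\nu$ matrix $x\in X=[0,b]^{T\times\nu}$. Distribute its entries among the $N$ blocks so that the last two entries of each row lie in different blocks. An empty block receives a dummy variable fixed at zero.

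Let $\mu_s$ be the mean of row $s$, and let $\mu_0=b$. Let $\varphi$ be the convex $C^1$ function equal to $\frac4b(\mu-\frac b2)_+^2$ for $\mu\le b$ and affine for $\mu\ge b$. Then $\varphi(b)=b$, $0\le\varphi'\le4$, and $\varphi'$ is $(8/b)$-Lipschitz. Define
$$\psi_s(x)=\max_j\big(\varphi(\mu_{s-1})-x_{sj}\big)_+,\qquad G=H=a\|(\psi_1,\dots,\psi_T)\|,\qquad F=-a\sum_{s=1}^{T-1}\varphi(\mu_s).$$
The function $H$ is convex, with Lipschitz constant at most $a(1+4/\sqrt\nu)\le L_H$. The gradient of $F$ is Lipschitz with constant $8a/(b\nu)=L$. Since $V(0)=ab$ and $V\ge-ab(T-1)$ on $X$, the initial gap is at most $\Delta$.

Let $j(s)$ be the first position of a smallest entry in row $s$, and let $E_{sj}$ denote the matrix units. We select
$$\xi=a\sum_s\frac{\psi_s}{\|\psi\|}\Big(\nabla_x[\varphi(\mu_{s-1})]-E_{s,j(s)}\Big)\in\partial H(x),$$
with $\xi=0$ if $\psi=0$.

*Points with at least $\nu/2$ zero entries have $\|g\|\ge2\eta$.* Let $x$ be such a point and let $y=y_{1/(2L)}(x)$. If $H(y)=0$, induction over the rows shows that all entries of $y$ equal $b$. Then $\|g(x)\|\ge2Lb\sqrt{\nu/2}\ge a/\sqrt\nu$.

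If $H(y)>0$, put $d_{sj}=(\varphi(\mu_{s-1}(y))-y_{sj})_+$. Then $y+d\in X$ and $\|d\|\le\sqrt\nu\,H(y)/a$. For $\zeta\in[0,1]$, let $f_s\ge0$ be the increase of $\varphi(\mu_s)$ from $y$ to $y+\zeta d$, so that $f_0=0$. We have
$$\psi_s(y+\zeta d)\le(1-\zeta)\psi_s(y)+f_{s-1},$$
while $F$ decreases by $a\sum_{s<T}f_s$. Hence $V(y+\zeta d)\le V(y)-\zeta H(y)$. By optimality of $y$, letting $\zeta\downarrow0$ gives $H(y)\le\|g(x)\|\,\|d\|$. So again $\|g(x)\|\ge a/\sqrt\nu$, and (15) proves the claim.

*One entry is revealed at a time.* Consider a level $\ell=(s-1)\nu/2+j$, with $1\le s\le T$ and $0\le j<\nu/2$. Call *free* all entries of rows $1,\dots,s-1$ and the first $j$ entries of row $s$. Let $X^\ell$ be the set of points of $X$ supported on the free entries. At level $T\nu/2$, all entries are free. These sets increase with $\ell$.

Let $x\in X^\ell$ with $\ell<T\nu/2$. Then $\mu_{s'}\le b/2$ for $s'\ge s$, and $\psi_{s'}=0$ for $s'>s$. So $\nabla F(x)$ is supported on the free entries. The subgradient $\xi$ is supported on the free entries and on $(s,j+1)$, which is free at level $\ell+1$.

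We claim that best responses are also supported on the free entries. For $u\in X_i$, let $u'$ be $u$ with its nonfree entries set to zero. Each row $s'\ge s$ has a zero entry outside block $i$. Hence $\psi_{s'}=\varphi(\mu_{s'-1})$ at both $(u,x_{-i})$ and $(u',x_{-i})$. Since $\varphi$ is nondecreasing and the remaining $\psi_{s'}$ are unchanged,
$$H(u',x_{-i})\le H(u,x_{-i}).$$
Let $u^\circ$ solve the block subproblem restricted to the free entries. For both choices in (6), $\nabla\widetilde F_i(u^\circ;x)$ vanishes at the nonfree entries. Therefore, for every $u\in X_i$,
$$\begin{aligned}&\nabla\widetilde F_i(u^\circ;x)^T(u-u^\circ)+H(u,x_{-i})-H(u^\circ,x_{-i})\\&\qquad\ge\nabla\widetilde F_i(u^\circ;x)^T(u'-u^\circ)+H(u',x_{-i})-H(u^\circ,x_{-i})\ \ge0.\end{aligned}$$
Thus $u^\circ=\hat x_i(x)$, which proves the claim.

*Counting.* Set $\ell_0=0$. Until the level $T\nu/2$ is reached, raise the level by one whenever the block containing $(s,j+1)$ enters the pool. By induction, $x^k$ and all vectors received before iteration $k$ are supported on the free entries of level $\ell_k$. Moreover, $\mathbb E\,\ell_K\le\pi K$.

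For $K\le T\nu/(4\pi)$, Markov's inequality gives $\ell_K<T\nu/2$ with probability at least $1/2$. On that event, each of $x^0,\dots,x^K$ has at least $\nu/2$ zero entries, and so satisfies $\|g\|\ge2\eta$. Finally, (15) gives $T\nu/4\ge2^{-14}L\Delta L_H^2/\eta^4$. ∎
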